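\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\E}{{\mathbb E}}
\newcommand{\N}{{\mathbb N}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cf}{{\mathcal F}}
\newcommand{\cs}{{\mathcal S}}
\newcommand{\cl}{{\mathcal L}}
\newcommand{\cp}{{\mathcal P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\ind}{{\mathbf 1}}
\newcommand{\hyp}[1]{\textup{(${\mathcal H}$-#1)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{How inner simulations make least-square Monte Carlo minimax optimal}
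\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares is the standard way to compute a conditional expectation $\E[f(Y)|X]$ by simulation. On large classes of approximating functions, it can miss the minimax rate by a polynomial factor, and the general estimators that reach this rate search through exponentially large nets. We show that this obstruction disappears when $Y$ can be sampled several times for the same~$X$. For any bounded class with shattering dimension $v$ at the scale of the target accuracy~$\eps$, we give a sequential rule for the inner simulations with which $O(\log(1/\eps))$ weighted least-square fits and $O(v\,\eps^{-2}\log(1/\eps))$ inner simulations suffice. The noise only needs a bounded conditional variance. No algorithm, whatever its computing power, improves this bound in general. For each convex class, the number of inner simulations is optimal up to the logarithm, and up to a constant when the dimension grows regularly. When the dimension is of order $\eps^{-p}$ with $p>2$, one ordinary least-square fit with $K\asymp\eps^{-2}$ inner simulations per scenario is already optimal, and no other order of $K$ has this property for all such convex classes. For convex Lipschitz functions of $d\ge5$ variables, the cost falls from $\eps^{-d}$ to $\eps^{-2-d/2}$.
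\end{abstract}

\noindent{\bf AMS 2020:} 65C05, 62G08, 62L05

\section{Introduction and Framework}

Let $X$ be a random vector in $\R^d$, let $Y$ be another random variable and let $f$ be a real function with $\E[f(Y)^2]<\infty$. We want to approximate
\[
\psi(x)=\E[f(Y)\,|\,X=x]
\]
in the norm $\|g\|^2=\E[g(X)^2]$, with the help of a class $\cf$ of functions on $\R^d$. Two kinds of simulation are available. An \emph{outer} simulation draws a scenario from the law of $X$ and costs one unit. An \emph{inner} simulation draws $Y$ from its conditional law given a scenario already drawn and costs $C_{Y|X}$. With $N$ scenarios and $K$ inner simulations for each, least-square Monte Carlo returns
\begin{equation}\label{eq:LS}
\hat\ph_N^K\in\mathop{\rm argmin}_{\ph\in\cf}\ \frac1N\sum_{i=1}^N\Big(\ph(X_i)-\frac1K\sum_{k=1}^Kf(Y_i^{(k)})\Big)^2
\end{equation}
for a simulation cost $N(1+KC_{Y|X})$. This method, mostly with $K=1$, is used for optimal stopping~\cite{LS}, backward stochastic differential equations~\cite{GLW} and risk measurement~\cite{BDM15}.

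Alfonsi, Lapeyre and Lelong~\cite{ALL} asked how to choose $K$, and found the asymptotically best value when $\cf$ is a smooth parametric family. In that setting, inner simulations divide the cost by at most $1+1/C_{Y|X}$ and leave the rate of convergence unchanged. We study the question for an arbitrary class~$\cf$, let the number of inner simulations vary between scenarios, and compare the result with all simulation algorithms. The answer is of a different nature: inner simulations can change the rate, even when they are as expensive as outer ones.

The reason is a known defect of least squares with $K=1$. If $\cf$ has entropy of order $\eps^{-p}$, the minimax mean square error is of order $N^{-2/(2+p)}$. For $p>2$, least squares may only achieve $N^{-1/p}$. This was discovered by Birg\'e and Massart~\cite{BM}, and it happens for classes as natural as convex or Lipschitz functions~\cite{KGGS,Wang}. Heavy-tailed noise causes a similar loss for $p<2$, see~\cite{HW}. The minimax estimators available for general classes~\cite{YB,RST} start from an $\eps$-net of $\cf$, which has exponentially many elements. Tractable alternatives have been designed for particular classes~\cite{KP,Wang}. In nested simulation, the analysis of least squares on sieves in~\cite{LDWZ} assumes that the class is Donsker, and its authors point out that their estimator may be suboptimal otherwise.

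Our main result, Theorem~\ref{thm:main}, removes this defect for all bounded classes at once. The algorithm uses $\cf$ only through a least-square solver and a bound on its dimension. It keeps simulating a scenario for as long as the simulations disagree with the current approximation. A scenario is thus retained with a probability that grows with the square of the unknown error at that point. Once the error is divided by its own local size, reducing it by a fixed factor becomes a learning problem at \emph{constant} accuracy, for which least squares loses only a constant.

Several ingredients come from earlier work. Sequential inner sampling was used in~\cite{BDM11,GH} to estimate the probability of a large loss. Sharing a budget between dyadic signal sizes is Levin's work investment strategy, see~\cite{Gol}. Refitting on a small sample drawn where the current fit is wrong is the principle of Clarkson's algorithm~\cite{Cla} and of boosting; see~\cite{HKS} for weak learners based on the shattering dimension. In these last two methods the errors are observed, whereas here they have to be located by simulation. Interpolation on replicated designs is studied in~\cite{Xio}. We rely on the entropy estimates of Mendelson and Vershynin~\cite{MV} and of Rudelson and Vershynin~\cite{RV}.

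Section~\ref{sec:assumptions} gives the assumptions and a first error bound. Section~\ref{sec:main} describes the sequential algorithm, proves the main theorem, and establishes two lower bounds that hold for all algorithms. Section~\ref{sec:constant} returns to the estimator~\eqref{eq:LS}, finds the optimal order of $K$ when $p>2$, and applies the results to convex functions. Three technical lemmas are in the appendix.

\section{Assumptions and Convergence results}\label{sec:assumptions}

The letter $\kappa$ denotes a universal constant, which may change from line to line. Constants with a subscript are fixed. Given the scenarios $X_1,\dots,X_N$, we write $\mu_N$ for their empirical measure, and $\|\cdot\|_N$, $\langle\cdot,\cdot\rangle_N$ for the norm and the inner product of $L^2(\mu_N)$.

\begin{definition}
Let $t>0$. The points $x_1,\dots,x_k$ are \emph{$t$-shattered} by $\cf$ if there are levels $z_1,\dots,z_k$ with the following property: for every $I\subset\{1,\dots,k\}$, some $\ph\in\cf$ satisfies $\ph(x_i)\ge z_i+t$ for $i\in I$ and $\ph(x_i)\le z_i$ for $i\notin I$. The \emph{shattering dimension} $v(t)$ is the largest such~$k$. We set $a_k=\sup\{t>0:v(t)\ge k\}$, with $\sup\emptyset=0$.
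\end{definition}

Both $v$ and $(a_k)$ are nonincreasing. For example, $v(t)\le q$ if $\cf$ lies in a linear space of dimension~$q$, and $v(t)\asymp t^{-d}$ for the $1$-Lipschitz functions from $[0,1]^d$ to $[0,1]$.

\paragraph{Assumptions}
\begin{itemize}
\item[\hyp1] The function $\psi$ and the elements of $\cf$ take values in $[0,1]$, and $v(t)<\infty$ for all $t>0$.
\item[\hyp2] ${\rm Var}(f(Y)\,|\,X)\le\sigma^2$ almost surely, for a known $\sigma\ge1$.
\item[\hyp3] The elements of $\cf$ are measurable, and $\cf$ has a countable subset that is dense for pointwise convergence. Weighted least-square problems on $\cf$ have minimizers, which are chosen measurably.
\end{itemize}
These assumptions are in force throughout. Nothing is assumed on the law of $X$, and $\cf$ need not be convex or contain~$\psi$. We set $\Delta=\inf_{\ph\in\cf}\|\ph-\psi\|$ and
\[
\Lambda_N=\frac1N\sum_{k=1}^Na_k^2\log^2\frac{eN}k .
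\]
Since $a_k\to0$, we have $\Lambda_N\to0$. If $v(t)=O(t^{-p})$, then $a_k=O(k^{-1/p})$ and
\begin{equation}\label{eq:Lambda}
\Lambda_N=O(N^{-2/p})\ \text{ for }p>2,\qquad \Lambda_N=O(N^{-1}\log^3N)\ \text{ for }p\le2 .
\end{equation}
The next proposition shows that $\Lambda_N$ bounds the loss in passing from the scenarios to the law of~$X$. Its proof is the usual double sample argument, applied at each scale; compare~\cite{AB}.

\begin{proposition}\label{prop:norms}
Let $\ph\in\cf$ be fixed, and let $\hat\ph$ be a random element of $\cf$, which may depend on $X_1,\dots,X_N$ in any way. Then
\[
\E\|\hat\ph-\ph\|^2\le43\,\E\|\hat\ph-\ph\|_N^2+\kappa\Lambda_N .
\]
\end{proposition}
\begin{proof}
Let $X_1',\dots,X_N'$ be new scenarios, independent of everything else. For $t\in\{1,\frac12,\frac14,\dots\}$, put
\[
Z_t=\sup_{g\in\cf-\ph}\ \sum_{i=1}^N\big(\ind_{|g(X_i')|\ge t}-2\,\ind_{|g(X_i)|\ge t/2}\big).
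\]
For $y\in[0,1]$ we have $y^2\le4\sum_tt^2\ind_{y\ge t}$ and $\sum_tt^2\ind_{y\ge t/2}\le\frac{16}3y^2$. Hence
\begin{equation}\label{eq:dyadic}
\E\|\hat\ph-\ph\|^2\le\frac{128}3\E\|\hat\ph-\ph\|_N^2+\frac4N\sum_tt^2\,\E[Z_t].
\end{equation}
Fix the $2N$ points and exchange $X_i$ with $X_i'$ independently with probability $1/2$, which preserves their law. Before the exchanges, use Lemma~\ref{lem:cover}(b) to cover the vectors of values of $g/t$, clipped to $[-1,1]$, by $\mathcal N_t$ balls of radius $1/4$ for the supremum norm. To each centre, associate the set $B$ of positions where its absolute value is at least $3/4$. For every $g$ in the ball, $\{|g|\ge t\}\subset B\subset\{|g|\ge t/2\}$.

Thus $Z_t$ is at most a maximum of $\mathcal N_t$ sums of $N$ independent terms. Each term is equal to $0$, equal to $-1$, or uniform on $\{1,-2\}$. As $e^{1/3}+e^{-2/3}<2$, we get $\E[e^{Z_t/3}]\le\mathcal N_t$ for the expectation over the exchanges. By Jensen's inequality,
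\[
\E[Z_t]\le3\kappa_0\sum_{k\le\min(2N,\,v(c_0t))}\log^2\frac{2eN}k .
\]
Since $k\le v(c_0t)$ implies $t\le a_k/c_0$, exchanging the sums over $t$ and $k$ bounds the last term of~\eqref{eq:dyadic} by $\kappa\Lambda_N$.
\end{proof}

\begin{proposition}\label{prop:LS}
For all $N,K\ge1$, we have $\E\|\hat\ph_N^K-\psi\|^2\le\kappa(\Delta^2+\sigma^2/K+\Lambda_N)$.
\end{proposition}
\begin{proof}
Let $\ph\in\cf$ and let $\bar Y$ be the vector of inner averages in~\eqref{eq:LS}. Minimality gives $\|\hat\ph_N^K-\ph\|_N\le2\|\bar Y-\ph\|_N$, and $\E\|\bar Y-\ph\|_N^2\le\|\ph-\psi\|^2+\sigma^2/K$. Apply Proposition~\ref{prop:norms} and take the infimum over~$\ph$.
\end{proof}

For bounded responses and $p>2$, this bound also follows, up to logarithmic factors, from the optimistic rates of~\cite{SST}. Section~\ref{sec:constant} shows that it leads to the optimal cost when $p>2$. For a general class it is wasteful, because it resolves all $N$ scenarios to the final accuracy.

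\section{Main results}\label{sec:main}

As in~\cite{ALL}, the cost of an algorithm is the cost of its simulations. We count the least-square fits separately.

\subsection{Sequential allocation of the inner simulations}

With $c_0$ and $\kappa_0$ from Lemma~\ref{lem:cover}, we fix the universal constants
\[
\lambda=2^{-13},\qquad c_1=c_0\lambda/4,\qquad\kappa_1=4\kappa_0\lambda^{-1}\log(4/\lambda).
\]
The scenarios $X_1,\dots,X_N$ are drawn once. A \emph{step} takes an approximation $m$ with values in $[0,1]$ and a resolution $R\in(0,1]$, and returns a new approximation~$m^+$. Let $L=\lfloor\log_2(1/R)\rfloor$. For $0\le l\le L$, put
\[
t_l=2^lR,\qquad K_l=\lceil256\sigma^2/t_l^2\rceil,\qquad D_l=1+v(c_1t_l).
\]
Let $s_l$ be the smallest power of two that is at least $\kappa_1\sqrt{D_0D_l}$, and let $n_l=4^ls_l$. The step has three parts.

\begin{enumerate}
\item \emph{Draw.} For each level $l=1,\dots,L$, pick $n_l$ scenarios independently from $\mu_N$.
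\item \emph{Screen.} Consider a draw $x$ of level $l$. For $j=l,l-1,\dots,1$ in turn, compute the average $\bar Y$ of $f(Y)$ over $K_j$ new inner simulations at $x$, and discard the draw as soon as
\[
|\bar Y-m(x)|\notin[t_l/2,\,5t_l/2].
\]
If it is never discarded, keep it, and take as its response the average of $f(Y)$ over $K_0$ new inner simulations.
\item \emph{Fit.} Let $(x_i,l_i,y_i)_{i\in\cs}$ be the scenarios, levels and responses of the kept draws. Compute a minimizer $\hat\ph$ on $\cf$ of
\begin{equation}\label{eq:Q}
Q(\ph)=\sum_{i\in\cs}\frac{(\ph(x_i)-y_i)^2}{n_{l_i}}+\lambda\|\ph-m\|_N^2,
\end{equation}
and return $m^+=\frac78m+\frac18\hat\ph$.
\end{enumerate}
Problem~\eqref{eq:Q} is an ordinary weighted least-square problem, in which the scenarios $X_i$ enter with the responses~$m(X_i)$.

Given $\eps\in(0,1)$, let $T=1+\lfloor\log(\eps)/\log(0.99)\rfloor$ and $R_k=(0.99)^{k-T}\eps$, so that $R_0>1\ge R_1$ and $R_T=\eps$. The algorithm starts from any $m_0\in\cf$. For $k=1,\dots,T$, it obtains $m_k$ from $m_{k-1}$ by a step of resolution~$R_k$. Its cost is governed by
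\begin{equation}\label{eq:V}
V(t)=\sum_{l\ge0,\ 2^lt\le1}\sqrt{(1+v(t))(1+v(2^lt))}\ \le\ (1+v(t))\log_2\frac2t,\qquad 0<t\le1 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$ with $\eps\ge\Delta$, and let $N\ge1$. The algorithm makes $N$ outer simulations and $T\le\kappa\log(2/\eps)$ least-square fits on~$\cf$. Its output $m_T$ and its total number $M$ of inner simulations satisfy
\[
\E\|m_T-\psi\|^2\le\kappa(\eps^2+\Lambda_N),\qquad\E[M]\le\kappa\,\frac{\sigma^2V(c_1\eps)}{\eps^2}.
\]
If $\cf$ is convex, then $m_T\in\cf$.
\end{theorem}

The bound on $\E[M]$ depends neither on $N$ nor on the size of $\cf$ at scales below $c_1\eps$. These fine scales are the ones that slow down least squares with $K=1$. The proof also shows that $v$ may be replaced by any nonincreasing upper bound, both in the algorithm and in~$V$.

We first analyse one step. In the next two lemmas, the scenarios and $m$ are fixed, and expectations refer to the draws and inner simulations of this step. We write
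\[
r=\psi-m,\qquad B_l=\{x:t_l\le|r(x)|<2t_l\},
\]
and $\pi_l(x)$ for the probability that a draw $x$ of level $l$ is kept. Since $|r|\le1$, the sets $B_1,\dots,B_L$ form a partition of $\{|r|\ge2R\}$.

\begin{lemma}\label{lem:screen}
We have $\pi_l\ge1/2$ on $B_l$, and $\sum_{l=1}^L\pi_l\le5$. The expected number of inner simulations of the step is at most
\[
\kappa\,\frac{\sigma^2}{R^2}\Big(1+\frac{\|r\|_N^2}{R^2}\Big)\sum_{l=1}^Ls_l .
\]
\end{lemma}
\begin{proof}
The average computed at stage $j$ has mean $\psi(x)$ and variance at most $t_j^2/256$. If $x\in B_l$, the draw can be discarded only if $|\bar Y-\psi(x)|>t_l/2$. By Chebyshev's inequality, $1-\pi_l(x)\le\sum_{j\le l}4^{j-l}/64\le1/2$.

Say that $x$ is \emph{far} from level $l$ if $|r(x)|\notin[t_l/4,3t_l]$. Passing a stage then requires $|\bar Y-\psi(x)|\ge t_l/4$, which has probability at most $1/16$. The stages are independent, so $\pi_l(x)\le16^{-l}$. Each $x$ is far from all levels but at most four, whence $\sum_l\pi_l(x)\le5$.

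Since $t_j\le1\le\sigma$, we have $K_j\le257\sigma^2/t_j^2$. Any draw thus uses at most $\sum_{j\ge0}K_j\le343\sigma^2/R^2$ inner simulations. A far draw uses on average at most $\sum_{j=0}^l16^{j-l}K_j\le343\sigma^2/t_l^2$. As $n_l=s_lt_l^2/R^2$, the expected total is at most
\[
\frac{343\sigma^2}{R^2}\sum_{l=1}^Ls_l\Big(1+\frac{t_l^2\,\mu_N(|r|\ge t_l/4)}{R^2}\Big),
\]
and $t_l^2\mu_N(|r|\ge t_l/4)\le16\|r\|_N^2$.
\end{proof}

\begin{lemma}\label{lem:contraction}
For every $\ph^\star\in\cf$,
\[
\E\|m^+-\psi\|_N^2\le\frac{31}{32}\|m-\psi\|_N^2+\kappa\big(R^2+\|\ph^\star-\psi\|_N^2\big).
\]
\end{lemma}
\begin{proof}
Put $u=\|r\|_N$, $\rho^2=R^2+\|\ph^\star-\psi\|_N^2$ and $g=\hat\ph-m$. We show that $g$ is not much longer than $r$, and that it is close to $r$ on a set carrying most of $\|r\|_N^2$.

\emph{The fit on the kept draws.} By Lemma~\ref{lem:screen}, every fixed function $w\ge0$ satisfies
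\[
\E\sum_{i\in\cs}\frac{w(x_i)}{n_{l_i}}=\sum_l\int\pi_lw\,d\mu_N\le5\int w\,d\mu_N .
\]
Given the kept draws, the errors $y_i-\psi(x_i)$ are centred and have variance at most $R^2/256$. Therefore
\[
\E[Q(\hat\ph)]\le\E[Q(\ph^\star)]\le5\rho^2+2\lambda(u^2+\rho^2)\le2\lambda u^2+6\rho^2 .
\]
Using the two terms of~\eqref{eq:Q} separately, we obtain
\begin{equation}\label{eq:fit}
\E\|g\|_N^2\le2u^2+\frac6\lambda\rho^2,\qquad\E\sum_{i\in\cs}\frac{(\hat\ph-\psi)^2(x_i)}{n_{l_i}}\le4\lambda u^2+13\rho^2 .
\end{equation}

\emph{From the kept draws to all scenarios.} For $\ph\in\cf$, define
\[
h_{\ph,l}=\ind_{B_l}\min\Big(1,\frac{4(\ph-\psi)^2}{t_l^2}\Big),\qquad H(\ph)=\sum_{i\in\cs}\frac{R^2}{s_{l_i}}\,h_{\ph,l_i}(x_i),
\]
and let $\bar H(\ph)$ be the expectation of $H(\ph)$ for fixed $\ph$. Since $R^2/s_l=t_l^2/n_l$ and $\pi_l\ge1/2$ on $B_l$,
\begin{equation}\label{eq:H}
H(\ph)\le4\sum_{i\in\cs}\frac{(\ph-\psi)^2(x_i)}{n_{l_i}},\qquad\bar H(\ph)\ge\frac12\sum_{l=1}^Lt_l^2\int h_{\ph,l}\,d\mu_N .
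\end{equation}
For each distinct value $s$ among $s_1,\dots,s_L$, let $\cs_s=\{i\in\cs:s_{l_i}=s,\ x_i\in B_{l_i}\}$, and let $l(s)$ be the smallest level with $s_l=s$. The draws contribute independent terms to $H$. With independent uniform signs $\zeta_i$, the symmetrization inequality~\cite[Lemma~2.3.1]{VW} gives
\[
\E\sup_\ph(\bar H-H)(\ph)\le\sum_s\frac{R^2}s\;2\,\E\sup_\ph\sum_{i\in\cs_s}\zeta_ih_{\ph,l_i}(x_i).
\]
For $i\in\cs_s$, the number $h_{\ph,l_i}(x_i)$ is the square of $2(\ph-\psi)(x_i)/t_{l_i}$ clipped to $[-1,1]$. Apply Lemma~\ref{lem:cover}(a) with radius $\lambda/2$ and scale $t_{l(s)}/2$. Since the square is $2$-Lipschitz on $[-1,1]$, the vectors $(h_{\ph,l_i}(x_i))_{i\in\cs_s}$ are covered, in the normalized Euclidean norm, by $\mathcal N_s$ balls of radius $\lambda$ with centres in the unit cube, where
\[
\log\mathcal N_s\le\kappa_0\log(4/\lambda)D_{l(s)}=\lambda\kappa_1D_{l(s)}/4 .
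\]
Conditionally on the draws, the bound on the maximum of $\mathcal N_s$ sub-Gaussian variables yields
\[
2\,\E_\zeta\sup_\ph\sum_{i\in\cs_s}\zeta_ih_{\ph,l_i}(x_i)\le2\lambda|\cs_s|+2\sqrt{2|\cs_s|\log\mathcal N_s}\le4\lambda|\cs_s|+\frac{\kappa_1D_{l(s)}}4 .
\]
For the first term, $\sum_s(R^2/s)\E|\cs_s|\le\sum_lt_l^2\mu_N(B_l)\le u^2$. For the second, $D_{l(s)}/s\le s/(\kappa_1^2D_0)$, and the values $s$ are distinct powers of two not exceeding $2\kappa_1D_0$. Thus $\sum_sD_{l(s)}/s\le4/\kappa_1$. We have proved that $\E\sup_\ph(\bar H-H)(\ph)\le4\lambda u^2+R^2$. With~\eqref{eq:fit} and~\eqref{eq:H}, this gives
\begin{equation}\label{eq:Hbar}
\E[\bar H(\hat\ph)]\le20\lambda u^2+53\rho^2 .
\end{equation}

\emph{The decrease of the error.} Let $E=\{|r|<2R\}\cup\{|\hat\ph-\psi|>|r|/2\}$ and $\beta=\|r\ind_E\|_N$. On $E\cap B_l$ we have $h_{\hat\ph,l}=1$ and $r^2\le4t_l^2$. By~\eqref{eq:H}, $\beta^2\le4R^2+8\bar H(\hat\ph)$, and so $\E[\beta^2]\le160\lambda u^2+428\rho^2$ by~\eqref{eq:Hbar}.

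Outside $E$, we have $rg=r^2+r(\hat\ph-\psi)\ge r^2/2$. On $E$, we use the Cauchy--Schwarz inequality. This gives $\langle r,g\rangle_N\ge\frac12(u^2-\beta^2)-\beta\|g\|_N$, and then
\begin{align*}
\|m^+-\psi\|_N^2=\Big\|r-\frac g8\Big\|_N^2&\le\frac78u^2+\frac{\beta^2}8+\frac{\beta\|g\|_N}4+\frac{\|g\|_N^2}{64}\\
&\le\frac78u^2+\frac98\beta^2+\frac{\|g\|_N^2}{32}.
\end{align*}
The expectation is at most $(\frac{15}{16}+180\lambda)u^2+\kappa\rho^2$, and $180\lambda<\frac1{32}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\ph^\star\in\cf$ with $\|\ph^\star-\psi\|\le2\eps$. Let $e_k=\E\|m_k-\psi\|_N^2$, where the expectation now includes the scenarios. Since $\eps\le R_k$, Lemma~\ref{lem:contraction} gives $e_k\le\frac{31}{32}e_{k-1}+\kappa R_k^2$. We have $e_0\le1\le R_0^2$ and $\frac{31}{32}<(0.99)^2$. By induction,
\begin{equation}\label{eq:ek}
e_k\le\kappa R_k^2,\qquad0\le k\le T .
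\end{equation}
At each step, $\sum_{l=1}^Ls_l\le2\kappa_1V(c_1\eps)$ because $R_k\ge\eps$ and $v$ is nonincreasing. By Lemma~\ref{lem:screen} and~\eqref{eq:ek},
\[
\E[M]\le\kappa\sigma^2V(c_1\eps)\sum_{k=1}^TR_k^{-2}\le\kappa\sigma^2V(c_1\eps)\,\eps^{-2}.
\]
Let $\hat\ph_0=m_0$, and let $\hat\ph_k=8m_k-7m_{k-1}\in\cf$ be the fit of step $k$. By~\eqref{eq:ek}, $\E\|\hat\ph_k-\ph^\star\|_N^2\le\kappa R_k^2$. Proposition~\ref{prop:norms} then gives $\E\|\hat\ph_k-\psi\|^2\le\kappa(R_k^2+\Lambda_N)$. Finally, $m_T$ is a convex combination of the $\hat\ph_k$ with deterministic weights $w_k\le(7/8)^{T-k}$. Since $\frac78<(0.99)^2$,
\[
\E\|m_T-\psi\|^2\le\kappa\sum_{k=0}^Tw_k(R_k^2+\Lambda_N)\le\kappa(\eps^2+\Lambda_N).\qedhere
\]
\end{proof}

\subsection{Optimality among all algorithms}

In this subsection, an \emph{algorithm} is any procedure, possibly randomized, that chooses its simulations one at a time in view of the previous results, stops almost surely, and returns a function~$\hat\psi$. It may know $\cf$, $\sigma$ and the law of $X$, and its computations are free. Let $\cp(\cf)$ be the set of laws of $(X,f(Y))$ that satisfy~\hyp2 and $\psi\in\cf$. We define the worst-case error and the worst-case number of inner simulations by
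\[
\mathcal R=\sup_{\cp(\cf)}\E\|\hat\psi-\psi\|^2,\qquad\mathcal M=\sup_{\cp(\cf)}\E[M].
\]
In all the lower bounds, $f(Y)$ given $X=x$ is Gaussian with mean $\psi(x)$ and variance~$\sigma^2$. The first one is Assouad's classical argument, see~\cite{Tsy}.

\begin{proposition}\label{prop:lower}
Let $\cf$ be convex, and consider any algorithm.
\begin{enumerate}
\item[(a)] If $\mathcal R\le\eps^2$, then $\mathcal M\ge\sigma^2v(5\eps)/(25\eps^2)$.
\item[(b)] If it makes at most $N$ outer simulations, then $\mathcal R\ge(k-1)a_k^2/(16N)$ for $2\le k\le N+1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that $x_1,\dots,x_k$ are $t$-shattered with levels $z_i$. The $2^k$ vectors of values that realize the shattering have the cube $\prod_i[z_i,z_i+t]$ in their convex hull. Indeed, every linear form is at least as large at one of these vectors as anywhere on the cube. So, for each $\eta\in\{0,1\}^k$, some $\psi_\eta\in\cf$ satisfies $\psi_\eta(x_i)=z_i+t\eta_i$ for all~$i$. We draw $\eta$ uniformly.

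(a) Take $t=5\eps$ and $k=v(t)$, which we may assume positive. Let $X$ be uniform on the $k$ points, and suppose that $\mathcal M\le\sigma^2k/t^2$. Let $P_\eta$ be the law of the run, $M_i$ the number of inner simulations at $x_i$, and $\eta^i$ the vector $\eta$ with its $i$th coordinate flipped. By the chain rule, ${\rm KL}(P_\eta\|P_{\eta^i})=t^2\E_\eta[M_i]/(2\sigma^2)$. These divergences have average at most $1/2$ over~$i$. By Pinsker's inequality, so do the total variation distances. Hence $\P(|\hat\psi(x_i)-\psi_\eta(x_i)|\ge t/2)\ge1/4$ on average over~$i$, and $\mathcal R\ge t^2/16>\eps^2$.

(b) Take $t<a_k$. Give mass $1/(2N)$ to each of $x_1,\dots,x_{k-1}$ and the remaining mass to $x_k$. For $i<k$, with probability at least $1/2$, the point $x_i$ is not among the first $N$ scenarios. On this event $\hat\psi$ is independent of $\eta_i$, so its mean square error at $x_i$ is at least $t^2/4$. Thus $\mathcal R\ge(k-1)t^2/(16N)$.
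\end{proof}

\begin{corollary}\label{cor:optimal}
Let $\cf$ be convex with at least two elements. Let $\mathcal M^\star(\eps)$ be the infimum of $\mathcal M$ over all algorithms with $\mathcal R\le\eps^2$. For small $\eps$, the algorithm of Theorem~\ref{thm:main}, run with the parameter $5\eps/c_1$ and with $N$ such that $\Lambda_N\le\eps^2$, satisfies
\[
\mathcal R\le\kappa\eps^2,\qquad\mathcal M\le\kappa\,\mathcal M^\star(\eps)\log(1/\eps).
\]
The logarithm can be replaced by a constant independent of $\eps$ and $\sigma$ in each of the following cases:
\begin{enumerate}
\item[(i)] $v(\gamma t)\le v(t)/2$ for some $\gamma>1$ and all $t>0$;
\item[(ii)] $v(t)\asymp t^{-p}$ as $t\to0$, for some $p>0$.
\end{enumerate}
In case (ii), for fixed $C_{Y|X}>0$ and $\sigma$, and the smallest admissible $N$, the total cost $N+C_{Y|X}\mathcal M$ has the optimal order $\eps^{-2-p}$.
\end{corollary}
\begin{proof}
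For small $\eps$ we have $v(5\eps)\ge1$. The first claim follows from Theorem~\ref{thm:main}, \eqref{eq:V} and Proposition~\ref{prop:lower}(a). In both cases (i) and (ii), $\sum_l\sqrt{v(2^lt)}=O(\sqrt{v(t)})$ and $v(t)$ grows at least like a power of $1/t$. Hence $V(t)=O(v(t))$. Finally, \eqref{eq:Lambda} allows $N=o(\eps^{-2-p})$ in case (ii).
\end{proof}

\begin{remark}
The number of scenarios is nearly optimal as well. If $\cf$ is convex and $a_2>0$, Proposition~\ref{prop:lower}(b) shows that $\Lambda_N$ exceeds the error of any algorithm using $N$ scenarios by at most a factor of order $\log^3N$. Condition (i) is the minimal regularity assumption of~\cite{RV}.
\end{remark}

The logarithm in~\eqref{eq:V} comes from screening each possible size of the error separately. The next theorem shows that no algorithm avoids it in general.

\begin{theorem}\label{thm:log}
There are universal constants $\eps_0,\delta>0$ with the following property. For all $\eps\in(0,\eps_0]$, $\sigma\ge1$ and integers $b\ge1$, there is a finite class $\cf$ with $v(t)\le15b$ for all $t>0$, on which every algorithm with $\mathcal R<\eps^2/64$ satisfies
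\[
\mathcal M\ge\frac\delta4\,\frac{b\,\sigma^2}{\eps^2}\log\frac1\eps .
\]
\end{theorem}
\begin{proof}
Let $q=\lceil\eps^{-3}\rceil$ and $J=\{j\in\{0,1,\dots\}:\sqrt\eps\le\sigma2^{-j}\le1\}$, so that $|J|\asymp\log(1/\eps)$. Put $\alpha_j=4^j\eps^2/\sigma^2\in[\eps^2,\eps]$. Take the lists $(\cl_j)_{j\in J}$ of subsets of $\{1,\dots,q\}$ given by Lemma~\ref{lem:sets}, and define
\[
\cf_1=\{0\}\cup\{\sigma2^{-j}\ind_S:j\in J,\ S\in\cl_j\}.
\]
If $\cf_1$ shattered $16$ points at some scale, then $16$ distinct functions would be positive on the first $12$ of them. Lemma~\ref{lem:sets}(b) excludes this. We take for $\cf$ the product of $b$ copies of $\cf_1$ on disjoint blocks of $q$ points, so that $v\le15b$. Let $X$ be uniform on the $bq$ points. We allow the algorithm to simulate at any of these points.

\emph{One block.} Let $b=1$. Write $\P_0$ for the law of the run when $\psi=0$, and $\bar\P_j$ for the average of its laws when $\psi=\sigma2^{-j}\ind_S$ with $S\in\cl_j$. Suppose that
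\begin{equation}\label{eq:budget}
\E_0[M]\le\delta\sigma^2\eps^{-2}\log(1/\eps).
\end{equation}
We claim that, if $\delta$ and $\eps_0$ are small enough, then
\begin{equation}\label{eq:TV}
\frac1{|J|}\sum_{j\in J}{\rm TV}(\P_0,\bar\P_j)\le\frac12 .
\end{equation}

Fix $j$ and write $\alpha=\alpha_j$. Let $M_x$ be the number of inner simulations at $x$, and let $A=\{x:M_x>4^j\}$. Let $W_x$ be the sum of the first $\min(M_x,4^j)$ responses at $x$, divided by $2^j\sigma$. Put
\[
\tau_x=\min(4^{-j}M_x,1),\qquad y_x=e^{W_x-\tau_x/2}-1,\qquad Z_S=\prod_{x\in S}(1+y_x).
\]
When $S\cap A=\emptyset$, the likelihood ratio of $\sigma2^{-j}\ind_S$ against $0$ is $Z_S$. The likelihood ratio $\bar Z$ of $\bar\P_j$ against $\P_0$ is therefore at least the average over $\cl_j$ of
\[
\min(Z_S,1/\eps)\ind_{S\cap A=\emptyset}=\int_0^{1/\eps}\ind_{\{Z_S>z,\ S\cap A=\emptyset\}}\,dz .
\]
For a given run and a given $z>0$, the condition in the integral has the form $\sum_{x\in S}w_x>\log z$: take $w_x=\log(1+y_x)$ outside $A$, and $w_x$ very negative on $A$. By Lemma~\ref{lem:sets}(c), we lose at most $\sqrt\eps$ if we replace the average over $\cl_j$ by the expectation for a set $S$ that contains each point independently with probability~$\alpha$.

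For this random set, $Z_S$ has mean $\Pi=\prod_x(1+\alpha y_x)$. Let $\tilde P$ be the law of $S$ tilted by the density $Z_S/\Pi$. Under $\tilde P$ the points are still included independently, with probabilities
\[
p_x=\frac{\alpha(1+y_x)}{1+\alpha y_x}\le2\alpha(1+y_x).
\]
We obtain $\bar Z\ge\Pi\,\tilde P(Z_S\le1/\eps,\ S\cap A=\emptyset)-\sqrt\eps$. Hence
\begin{equation}\label{eq:deficit}
(1-\bar Z)_+\le(1-\Pi)_++\tilde P(Z_S>1/\eps)+2\alpha\sum_{x\in A}(1+y_x)+\sqrt\eps .
\end{equation}
The left side has expectation ${\rm TV}(\P_0,\bar\P_j)$ under $\P_0$.

Put $U_1=\alpha\sum_xy_x$ and $U_2=\alpha\sum_xy_x^2$. We have $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and $p_xy_x\le\alpha y_x+\alpha y_x^2$. With Markov's inequality, this gives
\begin{equation}\label{eq:U}
\Pi\ge e^{U_1-\alpha U_2},\qquad\tilde P(Z_S>1/\eps)\le\eps\prod_x(1+p_xy_x)\le\eps\,e^{U_1+U_2}.
\end{equation}
Think of all the responses as drawn in advance. Given the responses at the other points and the internal randomness, $\min(M_x,4^j)$ is a stopping time for the responses at $x$. So Lemma~\ref{lem:walk} applies to $(W_x,\tau_x)$ under $\P_0$, and by~\eqref{eq:budget},
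\[
\E_0[U_2]\le\kappa\alpha4^{-j}\E_0[M]\le\kappa\delta\log(1/\eps).
\]
For $x\ne x'$, the variables $1+y_x$ and $(1+y_x)(1+y_{x'})$ are terminal values of likelihood ratio martingales. These are uniformly integrable, since each depends on at most $2\cdot4^j$ responses. Both variables thus have mean one, and $\E_0[y_xy_{x'}]=0$. It follows that $\E_0[U_1^2]=\alpha\E_0[U_2]\le\kappa\delta\eps\log(1/\eps)$.

Consequently, outside an event of probability at most $\kappa\delta+o(1)$, we have $U_2\le\frac12\log(1/\eps)$ and $|U_1|\le\eps^{1/4}$. Here $o(1)$ tends to zero with $\eps$, uniformly in $j$, $\sigma$, $\delta\le1$ and the algorithm. The first two terms on the right of~\eqref{eq:deficit} are bounded by one, so by~\eqref{eq:U} they have expectation at most $\kappa\delta+o(1)$. By Lemma~\ref{lem:walk} again, the third term has expectation at most
\[
\kappa\alpha\sum_x\E_0[\tau_x^2]=\kappa\frac{\eps^2}{\sigma^2}\sum_x\E_0\big[\min(4^j,4^{-j}M_x^2)\big].
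\]
Now $\sum_{j\ge0}\min(4^j,4^{-j}M_x^2)\le\frac83M_x$: the simulations at one point serve essentially one scale. The average over $j\in J$ of the last display is therefore at most $\kappa\eps^2\E_0[M]/(\sigma^2|J|)\le\kappa\delta$. This proves~\eqref{eq:TV}.

Put on $\cf_1$ the prior that gives mass $1/2$ to the function $0$, and otherwise chooses $j\in J$ and $S\in\cl_j$ uniformly. By Lemma~\ref{lem:sets}(a), the nonzero elements of $\cf_1$ have squared norm at least $\eps^2/2$. The squared error is thus at least $\eps^2/8$ when $\psi=0$ and $\|\hat\psi\|^2\ge\eps^2/8$, and also when $\psi\ne0$ and $\|\hat\psi\|^2<\eps^2/8$. By~\eqref{eq:TV}, the Bayes risk is at least $\eps^2/32$.

\emph{Several blocks.} Use this prior independently on each block. Let $\bar M_i$ be the expected number of inner simulations in block $i$, given that $\psi$ vanishes on this block. Then $\sum_i\bar M_i\le2\mathcal M$. If the conclusion of the theorem fails, at least half of the $\bar M_i$ are bounded by the right side of~\eqref{eq:budget}. Regard the other blocks as internal randomness. The Bayes risk on each such block is then at least $\eps^2/32$, and so $\mathcal R\ge\eps^2/64$.
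\end{proof}

\section{The constant allocation framework}\label{sec:constant}

We return to the estimator~\eqref{eq:LS}, which makes a single fit and uses the same $K$ for all scenarios.

\subsection{Optimal allocation between \texorpdfstring{$N$}{N} and \texorpdfstring{$K$}{K}}

In the next theorem, $\eps$ is small. The implied constants depend on $\cf$, but not on $\eps$, $\sigma$, $K$ or $C_{Y|X}$.

\begin{theorem}\label{thm:K}
Let $p>2$.
\begin{enumerate}
\item[(a)] Let $\cf$ be convex with $v(t)\asymp t^{-p}$ as $t\to0$. The estimator $\hat\ph_N^K$ achieves $\mathcal R\le\eps^2$ with
\[
N^\star\asymp\eps^{-p},\qquad K^\star\asymp\sigma^2/\eps^2 .
\]
Its cost is of order $\eps^{-p}(1+C_{Y|X}\sigma^2/\eps^2)$. Up to a constant, no algorithm achieves $\mathcal R\le\eps^2$ with a smaller budget.
\item[(b)] There is such a class on which $\hat\ph_N^K$ achieves $\mathcal R\le\eps^2$ only if
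\[
N\gtrsim\eps^{-p}\max\Big(1,\frac{\sigma^2}{K\eps^2}\Big)^{p/2}.
\]
If $C_{Y|X}\sigma^2\ge\eps^2$, its cost is then at least of order $\max\{K/K^\star,(K^\star/K)^{p/2-1}\}$ times the optimal cost.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The upper bound follows from Proposition~\ref{prop:LS} and~\eqref{eq:Lambda}. Conversely, Proposition~\ref{prop:lower}(a) requires at least a constant times $\sigma^2\eps^{-2-p}$ inner simulations. Proposition~\ref{prop:lower}(b) with $k=N+1$ gives $a_{N+1}\le4\eps$, and so $N\gtrsim\eps^{-p}$.

(b) The example follows the idea of~\cite{BM}: the fit abandons the signal in order to follow the noise. On $\N^2$, let $u(j,i)=2^{-j}$ and
\[
\cf=\Big\{(1-w)u+wg:\ w\in[0,1],\ g\ge0,\ \sum_xg(x)^p\le1\Big\}.
\]
This class is convex, and $a_k\ge k^{-1/p}$. If $k$ points are $t$-shattered, then, with uniform signs $\zeta_i$,
\[
kt/2\le\E\sup_{\ph\in\cf}\sum_i\zeta_i\ph(x_i)\le\sqrt k+k^{1-1/p}\le2k^{1-1/p}.
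\]
Hence $v(t)\asymp t^{-p}$.

Suppose that $\mathcal R\le\eps^2$, and put $h=N^{-1/p}$ and $\sigma_K=\sigma/\sqrt K$. From $a_{N+1}\le4\eps$ we get $h\le6\eps$. In particular, $N$ is large. Choose $t=2^{-j}\in[8\eps,16\eps)$ and $\psi=u$. Let $X$ be uniform on $\{j\}\times\{1,\dots,n\}$, where $n\ge10N^2$ and $n^{-1/p}\le t/2$. The inner averages are $t+\xi_i$, with $\xi_i$ independent of law $\mathcal N(0,\sigma_K^2)$. With probability at least $1/2$, the scenarios are distinct and
\[
\frac1N\sum_i(\xi_i)_+\ge\frac{\sigma_K}3,\qquad\Big|\frac1N\sum_i\xi_i\Big|\le\frac{4\sigma_K}{\sqrt N}\le\frac{\sigma_Kh}{12}.
\]
On this event, every admissible $g$ satisfies $\|g\|_N\le h$. The choice $g(X_i)=h\ind_{\xi_i>0}$ shows that $\Gamma:=\max_g\langle\xi,g-t\rangle_N\ge\sigma_Kh/4$. Up to an additive constant, the criterion in~\eqref{eq:LS} is
\[
w^2\|g-t\|_N^2-2w\langle\xi,g-t\rangle_N .
\]
It is at least $-\Gamma$ when $w\le1/2$, and its minimum is at most $4t^2-2\Gamma$. If $\sigma_Kh>16t^2$, every minimizer therefore has $w>1/2$. Its error is $w\|g-t\|\ge(t-n^{-1/p})/2\ge t/4$, which gives $\mathcal R\ge t^2/32>\eps^2$. So $\sigma_Kh\le16t^2$. Together with $h\le6\eps$, this is the bound on $N$. The last claim follows because the cost is at least $C_{Y|X}NK$.
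\end{proof}

\begin{remark}
In the parametric setting of~\cite{ALL}, the best $K$ stays bounded as the budget grows, unless the model is exact, and it is proportional to $C_{Y|X}^{-1/2}$ up to rounding. Here $K^\star$ grows like a power of the budget, and for a given accuracy it does not depend on $C_{Y|X}$. For fixed $C_{Y|X}$ and $\sigma$, the gain over $K=1$ in part (b) is at least of order $\eps^{-(p-2)}$.
\end{remark}

\subsection{Convex approximation framework}

Suppose that $Y=F(X,U)$ with $U$ independent of $X$, that $F$ is affine in $X$, and that $f$ is convex. Then $\psi$ is convex. A basket option in the Black--Scholes model is an example. It is then natural to take for $\cf$ the convex functions from $[0,1]^d$ to $[0,1]$ with a given Lipschitz constant. Each fit is a finite-dimensional convex program.

For this class, $v(t)\asymp t^{-d/2}$. The upper bound follows from Bronshtein's estimate~\cite{Bro} that its entropy for the supremum norm is $O(t^{-d/2})$. For the lower bound, add to a fixed strongly convex quadratic any subset of a family of disjoint smooth bumps of height $t$ and width of order $\sqrt t$.

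For a uniform $X$, Gaussian noise and any fixed $K$, Wang~\cite[Theorem~1]{Wang}, sharpening~\cite{KGGS}, proves that the worst-case mean square error of~\eqref{eq:LS} is of order $\sqrt{(\log N)/N}$ for $d=4$ and $N^{-2/d}$ for $d\ge5$. The same theorem gives the minimax error $N^{-4/(d+4)}$. For fixed $C_{Y|X}$ and $\sigma$, the costs of accuracy $\eps$ compare as follows.
\begin{center}
\begin{tabular}{c|c|c|l}
 & fixed $K$ & this paper & method\\ \hline
\rule{0pt}{2.6ex}$d=4$ & $\eps^{-4}\log(1/\eps)$ & $\eps^{-4}$ & sequential, Corollary~\ref{cor:optimal}\\
$d\ge5$ & $\eps^{-d}$ & $\eps^{-2-d/2}$ & one fit with $K\asymp\sigma^2/\eps^2$, Theorem~\ref{thm:K}
\end{tabular}
\end{center}
Our bounds hold for every law of $X$ on $[0,1]^d$ and every noise satisfying~\hyp2. For $d\ge5$, the convex program also becomes smaller: it involves of the order of $\eps^{-d/2}$ scenarios instead of $\eps^{-d}$.

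\section{Conclusion}

When the conditional law of $Y$ can be sampled repeatedly, a least-square solver is enough to compute $\E[f(Y)|X]$ at essentially the minimax cost. In the worst case over classes of shattering dimension $v$, the number of inner simulations needed for accuracy $\eps$ is of exact order $\sigma^2v\,\eps^{-2}\log(1/\eps)$, and a logarithmic number of fits achieves it. For convex classes whose dimension grows regularly, the logarithm disappears and the method remains optimal. For those with $p>2$, it suffices to run the usual method with $K$ of order $\sigma^2/\eps^2$.

Optimality is meant here in the worst case over the law of~$X$. The universal constants are large. We have not tried to reduce them, and we report no numerical experiments. The class in Theorem~\ref{thm:log} is not convex, and we do not know whether a method based on least-square fits can avoid the logarithm for every convex class.

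\appendix
\section{Technical results}

We use two published entropy bounds. Let $G\subset[-1,1]^n$, seen as a class of functions on $\{1,\dots,n\}$, with shattering dimension $v_G$. There are universal constants $\kappa_0\ge1$ and $c_0\in(0,1/4]$ such that the following holds.
\begin{itemize}
\item For $\theta\in(0,1)$, the set $G$ is covered by at most $(2/\theta)^{\kappa_0v_G(c_0\theta)}$ balls of radius $\theta$ for the normalized Euclidean norm $(\frac1n\sum_iz_i^2)^{1/2}$. This is~\cite[Theorem~1]{MV}.
\item With $k=v_G(c_0)$, the set $G$ is covered by at most $\exp(\kappa_0k\log^2(en/k))$ balls of radius $1/4$ for the supremum norm, and by one ball if $k=0$. This is inequality~(1.4) of~\cite{RV} at a fixed radius when $1\le k\le n/2$, and it is elementary otherwise.
\end{itemize}
In both cases the centres may be taken in $[-1,1]^n$.

\begin{lemma}\label{lem:cover}
Let $x_1,\dots,x_n$ be points, not necessarily distinct. Let $b_i\in\R$ and $u_i\ge u>0$; we call $u$ the scale. Let $G$ be the set of vectors $((\ph(x_i)-b_i)/u_i)_{i\le n}$, $\ph\in\cf$, with each coordinate clipped to $[-1,1]$.
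\begin{enumerate}
\item[(a)] For the normalized Euclidean norm and a radius $\theta\in(0,1)$, the logarithm of the covering number of $G$ is at most $\kappa_0\log(2/\theta)\,v(c_0\theta u)$.
\item[(b)] For the supremum norm and the radius $1/4$, it is at most $\kappa_0\sum_{k\le\min(n,v(c_0u))}\log^2(en/k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that a set of indices is $w$-shattered by $G$ with levels $z_i$. Then $-1\le z_i\le1-w$, so the shattering inequalities also hold before clipping. The corresponding points are thus $wu$-shattered by $\cf$, and in particular they are distinct. Hence $v_G(w)\le v(wu)$. Apply the two bounds above, with $k\log^2(en/k)\le\sum_{i\le k}\log^2(en/i)$.
\end{proof}

The next lemma controls a stopped Gaussian likelihood ratio.

\begin{lemma}\label{lem:walk}
Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian variables, and let $\nu\in\{0,\dots,n\}$ be a stopping time. Put $W=n^{-1/2}\sum_{i\le\nu}\xi_i$, $\tau=\nu/n$ and $y=e^{W-\tau/2}-1$. Then
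\[
\E[y^2]\le\kappa\E[\tau],\qquad\E[(1+y)\ind_{\tau=1}]\le\kappa\E[\tau^2].
\]
\end{lemma}
\begin{proof}
Optional stopping gives $\E[W^2]=\E[\tau]$ and $\E[\cosh(2W)e^{-2\tau}]=1$. Let $G=\cosh(2W)-1-2W^2$, which is integrable and at least $\frac23W^4$. Then
\[
1\ge\E[(1+2W^2)(1-2\tau)]+e^{-2}\E[G]=1-4\E[W^2\tau]+e^{-2}\E[G].
\]
By the Cauchy--Schwarz inequality, $\E[G]\le4e^2(\frac32\E[G]\E[\tau^2])^{1/2}$, and so $\E[G]\le\kappa\E[\tau^2]$. It remains to note that
\[
y^2\le2(e^{|W|}-1)^2+\tau^2/2\le8W^2+4G+\tau^2/2
\]
and that $(1+y)\ind_{\tau=1}\le e^{|W|}\ind_{\tau=1}\le\kappa(\tau^2+G)$.
\end{proof}

The last lemma provides families of sets that have bounded dimension, but that no linear test distinguishes from a random set.

\begin{lemma}\label{lem:sets}
Let $q=\lceil\eps^{-3}\rceil$, and let $\alpha_j\in[\eps^2,\eps]$ for $j$ in a set $J$ with $|J|\le\log_2(1/\eps)$. If $\eps$ is smaller than a universal constant, there are lists $\cl_j$, each made of $n=\lceil\eps^{-7}\rceil$ subsets of $\{1,\dots,q\}$, with the following properties.
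\begin{enumerate}
\item[(a)] Every $S\in\cl_j$ satisfies $|S|\ge\alpha_jq/2$.
\item[(b)] No $12$ of the $n|J|$ sets have $12$ points in common.
\item[(c)] For all $j$, $w\in\R^q$ and $z\in\R$, the proportion of $S\in\cl_j$ such that $\sum_{x\in S}w_x>z$ is within $\eps^{3/2}$ of the probability of this inequality for a set that contains each point independently with probability~$\alpha_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw all the sets independently, those of $\cl_j$ with the law described in (c). By Chernoff's bound, (a) fails with probability at most $n|J|e^{-1/(8\eps)}$. Property (b) fails with probability at most $(qn|J|)^{12}\eps^{144}\le\eps^{12}$. Half-spaces of $\R^q$ have Vapnik--Chervonenkis dimension $q+1$. So, for each $j$, the largest deviation in (c) has expectation at most $\kappa\sqrt{(q+1)/n}\le\kappa\eps^2$, see~\cite[Theorems~2.6.4 and~2.14.1]{VW}. By Markov's inequality, (c) fails with probability at most $\kappa|J|\sqrt\eps$. All three probabilities tend to zero with~$\eps$.
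\end{proof}

\begin{thebibliography}{LDWZ23}

\bibitem[AB00]{AB} M.~Anthony and P.~L. Bartlett. Function learning from interpolation. \emph{Combin. Probab. Comput.}, 9, 2000.

\bibitem[ALL22]{ALL} A.~Alfonsi, B.~Lapeyre and J.~Lelong. How many inner simulations to compute conditional expectations with least-square Monte Carlo? arXiv:2209.04153, 2022.

\bibitem[BDM11]{BDM11} M.~Broadie, Y.~Du and C.~C. Moallemi. Efficient risk estimation via nested sequential simulation. \emph{Management Sci.}, 57, 2011.

\bibitem[BDM15]{BDM15} M.~Broadie, Y.~Du and C.~C. Moallemi. Risk estimation via regression. \emph{Oper. Res.}, 63, 2015.

\bibitem[BM93]{BM} L.~Birg\'e and P.~Massart. Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields}, 97, 1993.

\bibitem[Bro76]{Bro} E.~M. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17, 1976.

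\bibitem[Cla95]{Cla} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42, 1995.

\bibitem[GH19]{GH} M.~B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.}, 7, 2019.

\bibitem[GLW05]{GLW} E.~Gobet, J.-P. Lemor and X.~Warin. A regression-based Monte Carlo method to solve backward stochastic differential equations. \emph{Ann. Appl. Probab.}, 15, 2005.

\bibitem[Gol17]{Gol} O.~Goldreich. \emph{Introduction to Property Testing}. Cambridge University Press, 2017.

\bibitem[HKS19]{HKS} S.~Hanneke, A.~Kontorovich and M.~Sadigurschi. Sample compression for real-valued learners. In \emph{Algorithmic Learning Theory}, 2019.

\bibitem[HW19]{HW} Q.~Han and J.~A. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Ann. Statist.}, 47, 2019.

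\bibitem[KGGS24]{KGGS} G.~Kur, F.~Gao, A.~Guntuboyina and B.~Sen. Convex regression in multidimensions: suboptimality of least squares estimators. \emph{Ann. Statist.}, 52, 2024. arXiv:2006.02044.

\bibitem[KP22]{KP} G.~Kur and E.~Putterman. An efficient minimax optimal estimator for multivariate convex regression. In \emph{Conference on Learning Theory}, 2022.

\bibitem[LDWZ23]{LDWZ} R.~Liu, L.~Ding, W.~Wang and L.~Zou. Improved convergence rate of nested simulation with LSE on sieve. arXiv:2310.11756, 2023.

\bibitem[LS01]{LS} F.~A. Longstaff and E.~S. Schwartz. Valuing American options by simulation: a simple least-squares approach. \emph{Rev. Financ. Stud.}, 14, 2001.

\bibitem[MV03]{MV} S.~Mendelson and R.~Vershynin. Entropy and the combinatorial dimension. \emph{Invent. Math.}, 152, 2003.

\bibitem[RST17]{RST} A.~Rakhlin, K.~Sridharan and A.~B. Tsybakov. Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli}, 23, 2017.

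\bibitem[RV06]{RV} M.~Rudelson and R.~Vershynin. Combinatorics of random processes and sections of convex bodies. \emph{Ann. of Math.}, 164, 2006. arXiv:math/0404192.

\bibitem[SST10]{SST} N.~Srebro, K.~Sridharan and A.~Tewari. Smoothness, low noise and fast rates. In \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem[Tsy09]{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[VW96]{VW} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Wan26]{Wang} X.~Wang. Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456, 2026.

\bibitem[Xio18]{Xio} S.~Xiong. The reconstruction approach: from interpolation to regression. arXiv:1805.10122, 2018.

\bibitem[YB99]{YB} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27, 1999.

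\end{thebibliography}

\end{document}
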